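# Node Scaling: Global Convergence of Shallow Networks Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Node scaling is the assignment of a fixed multiplier $c_j$ to each hidden neuron of a network. It decides whether a wide network learns features or behaves as a kernel method. Asymmetrical scalings allow feature learning, but their convergence guarantee has required an additional uniform kernel component. This study removes that component. For ReLU networks with fixed output signs, gradient flow converges to a global minimum on every finite data set, with probability tending to one as the width grows, whenever no tail sum $\sum_{j>k}c_j$ vanishes in the limit. This covers every asymmetrical scaling with a positive profile, as well as the mean-field scaling. Among uniform scalings $c_j=m^{-\beta}$, the guarantee holds exactly when $\beta\le1$. For smooth activations, an infinite scaling guarantees convergence if and only if $\sum_jc_j=\infty$. Finally, with the harmonic scaling $c_j\asymp1/j$, gradient flow on a ReLU network with biases converges to the Bayes risk for every distribution of bounded inputs, whether one layer or both are trained. None of the results adds noise or assumes that the flow has a limit.

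## 1 Introduction

A shallow network with node scaling computes $f(x)=\sum_{j\le m}c_ja_j\sigma(w_j\cdot x)$, where the multipliers $c_j$ are chosen before training. A multiplier sets both the initial contribution of a neuron and the speed at which it moves. With $c_j=m^{-1/2}$, the neurons of a wide network barely move, and gradient descent converges because the tangent kernel stays positive definite (Jacot et al., 2018; Du et al., 2019). This behaviour persists for $c_j=m^{-\beta}$ with $\beta<1$ (Chizat et al., 2019). Such networks do not learn features.

The mean-field scaling $c_j=1/m$ allows feature learning, but its guarantees are weaker. Mei et al. (2018) obtain general convergence by adding noise. Chizat and Bach (2018) show that the limit of the flow is optimal provided that it exists. Wojtowytsch (2020) reduces this assumption, for ReLU networks, to the convergence of a velocity potential, and Petit et al. (2026) treat nonlinearities that are not homogeneous. For fixed output weights, Chen et al. (2022) prove convergence when the inputs are linearly independent, which limits the sample size to the input dimension.

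Wolinski et al. (2020) proposed giving different neurons different multipliers, which do not shrink as the width grows. The closest earlier work is by Caron et al. (2025), who fix the signs $a_j$ and analyse

$$c_j^2=\frac{\gamma}{m}+(1-\gamma)\frac{\lambda_j}{\lambda_1+\dots+\lambda_m},\qquad j\le m, \tag{1}$$

for a non-increasing profile with $\sum_j\lambda_j=1$. They prove feature learning for $\gamma<1$ and global convergence for $\gamma>0$. Their convergence proof rests on the kernel component $\gamma/m$. The purely asymmetrical case $\gamma=0$ is the original proposal, and neither paper determines whether it can be trained to a global minimum.

This study settles that case with three results.

1. **ReLU networks converge for every positive profile** on every finite data set (Theorem 10). The same theorem covers the mean-field scaling, with no assumption on the inputs or on the existence of a limit. It fails for $c_j=m^{-\beta}$ with $\beta>1$ (Proposition 12).
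2. **Smooth activations have an exact threshold**, which is $\sum_j\sqrt{\lambda_j}=\infty$ (Corollary 16). Theorem 15 gives explicit widths and rates.
3. **The profile $\lambda_j\propto j^{-2}$ also minimises the population risk**, for general convex losses and with both layers trained (Theorem 18).

The common mechanism is that some neurons are still close to their random initial directions whenever training stalls. The argument that such a neuron escapes a non-optimal limit is due to Chizat and Bach (2018). The remaining difficulty is that the residual might wander instead of converging. Lemma 8 shows that wandering costs a definite amount of loss, in the spirit of the convergence theorems for products of finitely many projections (Práger, 1960; Amemiya and Ando, 1965).

## 2 Preliminaries

**Definition 1 (scaled network).** A *scaling* is a sequence $c_1\ge c_2\ge\dots\ge0$ with $0<\sum_jc_j^2\le1$. Its *width* is the number of non-zero terms, which may be infinite. The network at time $t$ is

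$$f_t(x)=\sum_jc_ja_j\sigma(w_j(t)\cdot x).$$

The signs $a_j$ are uniform on $\{-1,1\}$, the vectors $w_j(0)$ are standard Gaussian in $\mathbb R^d$, and all are independent. The activation is either the ReLU $\sigma(u)=\max(u,0)$ or *smooth*, meaning $C^2$ with $|\sigma'|\le1$ and $|\sigma''|\le M$ for some $M>0$.

**Definition 2 (gradient flow).** Let $x_1,\dots,x_n$ be inputs with Euclidean norm $|x_i|\le1$, and let $y\in\mathbb R^n$. The *residual* has coordinates $r_i=y_i-f_t(x_i)$, and the *loss* is $L=|r|^2/2$. A *gradient flow* is a family of locally absolutely continuous curves, with $\sum_j\int_0^t|\dot w_j|^2<\infty$ for all $t$, such that at almost every time

$$\dot w_j=c_ja_j\sum_{i=1}^nr_i\,\sigma'(w_j\cdot x_i)\,x_i .$$

For the ReLU, each occurrence of $\sigma'(0)$ may take any value in $[0,1]$.

**Remark 3.** Appendix B shows that, almost surely, the network is well defined, a flow exists, and every flow satisfies

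$$\dot L=-\sum_j|\dot w_j|^2,\qquad|\dot w_j|\le c_j\sqrt n\,|r|. \tag{2}$$

ReLU flows need not be unique. Each probability statement below refers to an event, determined by the initialisation, on which the conclusion holds for **every** flow.

**Definition 4 (persistent scalings).** A sequence of scalings $c^{(1)},c^{(2)},\dots$ is *persistent* if

$$\liminf_{m\to\infty}\sum_{j>k}c^{(m)}_j>0\qquad\text{for every }k.$$

**Remark 5.** The scalings (1) are persistent if $\gamma>0$. They are also persistent if $\gamma=0$ and all $\lambda_j>0$, however quickly the profile decays. The uniform scalings $c_j=m^{-\beta}$, with $j\le m$ and $\beta\ge1/2$, are persistent exactly when $\beta\le1$.

## 3 Training Without a Kernel Component

This section considers the ReLU. Let $X$ be the matrix with rows $x_i$, and let $\mathcal Y\subseteq\mathbb R^n$ be the span of the vectors $\sigma(Xw)$ over $w\in\mathbb R^d$. The least loss over all ReLU networks, of any width and with any output weights, is $L^*=\operatorname{dist}(y,\mathcal Y)^2/2$.

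**Definition 6 (activation pattern).** The *pattern* $F\in\{-,0,+\}^n$ of $w$ is the sign vector of $Xw$. For each pattern that occurs, let $D_F$ be the diagonal matrix indicating its positive entries. Let $P_F$ be the orthogonal projection onto $\{u:x_i\cdot u=0\text{ whenever }F_i=0\}$, and put $A_F=D_FXP_F$.

There are finitely many patterns. Each satisfies $\|A_F\|\le\sqrt n$, and $\sigma(Xw)=A_Fw$ when $w$ has pattern $F$.

**Lemma 7 (reduced dynamics).** *The range of every $A_F$ lies in $\mathcal Y$. Write $A_j$ for the matrix of the pattern of $w_j(t)$. At almost every time,*

$$\dot w_j=c_ja_jA_j^\top r,\qquad\frac{d}{dt}\sigma(Xw_j)=A_j\dot w_j,\qquad\dot r=-\sum_jc_j^2A_jA_j^\top r. \tag{3}$$

**Proof.** If $w$ has pattern $F$, then so does $w+\epsilon P_Fu$ for small $\epsilon$. Hence $\epsilon A_Fu=\sigma(X(w+\epsilon P_Fu))-\sigma(Xw)\in\mathcal Y$.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this to $x_i\cdot w_j(t)$ gives $\dot w_j=P_F\dot w_j$ at almost every time, where $F$ is the current pattern. The projection annihilates every $x_i$ with $F_i=0$, which gives the first identity. The second holds coordinate by coordinate, and the third follows by summation. ∎

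The component of $y$ orthogonal to $\mathcal Y$ has no effect on (3) and contributes the constant $L^*$ to the loss. The proofs in this section use only (2) and (3). They may therefore assume that $y\in\mathcal Y$, so that $r\in\mathcal Y$ and $L^*=0$.

For $z\in\mathcal Y\setminus\{0\}$, define

$$V_z(w)=z\cdot\sigma(Xw),\qquad\vartheta_z=\frac1{2\sqrt n}\min\{|A_F^\top z|:A_F^\top z\ne0\}.$$

The function $V_z$ is not identically zero, because $z\in\mathcal Y$. The minimum is thus over a non-empty finite set, and $\vartheta_z>0$.

**Lemma 8 (escape).** *Suppose that $|r(T)-z|\le\vartheta_z/2$ and*

$$\sum_{j:\;a_jV_z(w_j(T))>0}c_j^2\ \ge\ \Gamma>0.$$

*Then $L(T+1/\Gamma)\le L(T)-3\vartheta_z^2/8$.*

**Proof.** Consider times at which $|r-z|\le\vartheta_z$. If $A_F^\top z\ne0$, then $|A_F^\top(r-z)|\le|A_F^\top z|/2$, and therefore

$$A_F^\top z\cdot A_F^\top r\ge0,\qquad|A_F^\top(r-z)|\le|A_F^\top r|,\qquad|A_F^\top r|\ge\vartheta_z. \tag{4}$$

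The first two inequalities also hold if $A_F^\top z=0$. The second inequality and (3) give

$$\frac d{dt}\frac{|r-z|^2}{2}=-\sum_jc_j^2\,A_j^\top(r-z)\cdot A_j^\top r\le\sum_jc_j^2|A_j^\top r|^2=-\dot L.$$

If $|r-z|$ reaches $\vartheta_z$ during $[T,T+1/\Gamma]$, then the loss has dropped by at least $(\vartheta_z^2-\vartheta_z^2/4)/2$, as required.

Otherwise $|r-z|\le\vartheta_z$ on the whole interval. By the first inequality in (4), every neuron satisfies

$$\frac d{dt}\,a_jV_z(w_j)=c_j\,A_j^\top z\cdot A_j^\top r\ge0.$$

A neuron with $a_jV_z(w_j)>0$ at time $T$ keeps this property throughout the interval. Since $V_z(w_j)=A_j^\top z\cdot w_j$, it always has $A_j^\top z\ne0$. The third inequality in (4) then gives $-\dot L\ge\Gamma\vartheta_z^2$, so the loss drops by at least $\vartheta_z^2$. ∎

**Lemma 9 (gap).** *There is $\eta>0$, depending only on the data, with the following property. For any scaling of finite width, a flow with $|r(T)|<\eta$ at some time satisfies $r(t)\to0$.*

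**Proof.** Only finitely many subspaces $Y$ are sums of ranges of matrices $A_F$. Let $\eta$ be the least positive value of $\operatorname{dist}(y,Y)$ among them, or $1$ if there is none.

By (2), there are times $t_k\to\infty$ at which (3) holds and $\sum_j|\dot w_j|^2\to0$. Pass to a subsequence on which each neuron has a constant pattern and $r(t_k)\to r_\infty$. Let $Y$ be the sum of the ranges of the corresponding matrices, over the neurons with $c_j>0$. The outputs $y-r(t_k)$ lie in $Y$, and (3) gives $r_\infty\perp Y$. Hence $\operatorname{dist}(y,Y)=|r_\infty|<\eta$, so $r_\infty=0$. The claim follows because $|r|$ is non-increasing. ∎

**Theorem 10 (global convergence).** *Fix any finite data set and any persistent sequence of scalings. With probability tending to one as $m\to\infty$, every gradient flow of the ReLU network with scaling $c^{(m)}$ satisfies*

$$\lim_{t\to\infty}L(t)=L^*.$$

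*For any fixed scaling of infinite width, this holds almost surely.*

**Proof.** Fix $\epsilon,\delta>0$. The main claim is that, for all large $m$, every flow reaches $|r|<\epsilon$ with probability at least $1-2\delta$. If this failed along a subsequence, it would fail along a further subsequence on which each $c_j^{(m)}$ has a limit $c_j^*$. It therefore suffices to prove the claim when these limits exist. The superscript $m$ is omitted below.

*Constants.* The independent signs give $\mathbb Ef_0(x_i)^2\le1$. Choose $R>\epsilon$, independently of $m$, such that $|r(0)|\le R$ with probability at least $1-\delta$. The case $\mathcal Y=\{0\}$ is trivial. Otherwise, cover the compact set $\{z\in\mathcal Y:\epsilon\le|z|\le R\}$ by finitely many balls of radius $\vartheta_z/2$ with centres $z$ in that set. Let $\mathcal Z$ be the set of centres, put $\vartheta=\min_{z\in\mathcal Z}\vartheta_z$, and choose an integer $N>4R^2/(3\vartheta^2)$. For $K\ge0$, define

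$$p(K)=\min_{z\in\mathcal Z}\ \mathbb P\big(a_1V_z(w_1(0))>nR^2K\big).$$

Each $V_z$ is continuous, positively homogeneous and not identically zero. Thus $p(K)>0$ for every $K$.

*Blocks of neurons.* The next step constructs consecutive finite blocks of indices $I_1<\dots<I_N$, on which $c_j>0$, and constants $s_1,\dots,s_N>0$. The blocks may depend on $m$, but the constants do not. Put $K_i=\sum_{l<i}1/s_l$. The requirement is that, for large $m$, with probability at least $1-\delta$,

$$\sum_{j\in I_i}c_j\,\mathbf 1\{a_jV_z(w_j(0))>nR^2K_i\}\ge s_i\qquad\text{for all }i\le N,\ z\in\mathcal Z. \tag{5}$$

The construction is recursive, since $K_i$ depends only on earlier constants. There are two cases.

- Suppose all $c_j^*>0$. Let $I_i$ consist of the next $q_i\ge1$ indices, where $(1-p(K_i))^{q_i}\le\delta/(N|\mathcal Z|)$. Put $s_i=c^*_{\max I_i}/2$. For large $m$, one non-zero indicator suffices in (5), so a union bound applies.
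- Suppose $c_k^*=0$ for some $k$. Persistence gives $s>0$ with $\sum_{j>k}c_j\ge s$ for large $m$. Every term of this sum is at most $c_k\to0$. One can therefore choose $N$ consecutive blocks after $k$, each with sum between $s/(2N)$ and $s/N$. Put $s_i=p(K_i)s/(4N)$. The left side of (5) has mean at least $2s_i$ and variance at most $c_ks/N\to0$, so Chebyshev's inequality applies.

*Descent.* Assume (5) and $|r(0)|\le R$. Put

$$b_i=\min_{j\in I_i}c_j,\qquad T_i=\sum_{l<i}\frac1{s_lb_l}.$$

The scaling is non-increasing, so $c_jT_i\le K_i$ for $j\in I_i$. The function $V_z$ is $R\sqrt n$-Lipschitz, and (2) gives

$$|V_z(w_j(T_i))-V_z(w_j(0))|\le nR^2c_jT_i\le nR^2K_i.$$

Every neuron counted in (5) therefore has $a_jV_z(w_j(T_i))>0$. These neurons satisfy $\sum c_j^2\ge b_is_i$.

If $|r(T_i)|\ge\epsilon$, then some $z\in\mathcal Z$ is within $\vartheta_z/2$ of $r(T_i)$. Lemma 8 with $\Gamma=b_is_i$ gives $L(T_{i+1})\le L(T_i)-3\vartheta^2/8$. This cannot happen $N$ times, because $L(0)\le R^2/2$. The claim follows.

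*Conclusion.* A scaling of infinite width, repeated for every $m$, is persistent. Letting $\delta$ and $\epsilon$ tend to zero proves almost sure convergence for it. For the scalings of finite width in a persistent sequence, take $\epsilon=\eta$ and apply Lemma 9. ∎

**Remark 11.** The weights need not stay near their initial values. If $S=\sum_jc_j$, then

$$|f_t(x_i)-f_0(x_i)|\le S\sup_j|w_j(t)-w_j(0)|.$$

When $S$ is bounded, as for the mean-field scaling, fitting the data forces movement that does not shrink with the width. The proof uses compactness and rare initial values, and it gives no useful bound on the width.

## 4 Limits of Node Scaling

Theorem 10 assumes persistence and the ReLU. This section shows that neither assumption can simply be removed. The first example adapts the early-alignment mechanism that Boursier and Flammarion (2025) established for networks with both layers trained.

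**Proposition 12 (failure below the mean-field scaling).** *Let $c_j=m^{-\beta}$ for $j\le m$, with $\beta>1$. Take the ReLU and the data*

$$x_1=(1,0),\quad x_2=(0,1),\quad x_3=(1/4,1/4),\qquad y=(1,1,1/4).$$

*Then $L^*=0$, but with probability tending to one every flow has $L(t)\ge1/36$ for all $t$.*

**Proof.** The outputs of the neurons $(1,0)$, $(0,1)$ and $(1,-1)$ span $\mathbb R^3$, so $L^*=0$.

Put $c=m^{-\beta}$ and $H=2\sqrt{\log m}$, so that $mcH\to0$. With probability tending to one, all $|w_j(0)|\le H$ and no initial coordinate is zero. For large $m$, it follows that $|r(t)|\le|r(0)|\le3/2$ and $|\dot w_j|\le3c$. Up to time $t_0=50H/c$, all $|w_j|\le151H$, so the outputs are uniformly $o(1)$. Hence $r_1,r_2\ge1/2$ and $r_3\ge1/5$ on $[0,t_0]$.

Call a neuron *live* if $a_j=1$ and $w_j(0)$ has a positive coordinate. The other neurons with $a_j=1$ are inactive on all inputs and never move. On $[0,t_0]$, both coordinates of a live neuron are non-decreasing, and its positive coordinate grows at speed at least $c/2$. From time $2H/c$ the neuron is active on $x_3$, so its other coordinate grows at speed at least $c/20$. All live neurons therefore lie in the open positive quadrant at time $t_0$.

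While they remain there, they have the common velocity $c(r_1+r_3/4,\ r_2+r_3/4)$, so their mutual distances stay at most $302H$. Suppose that one reaches the boundary at a first time $t^*$, say with first coordinate zero. Shortly before $t^*$, all live neurons have first coordinate at most $303H$. Then $f_t(x_1)\le303mcH=o(1)$, and

$$r_1+r_3/4\ge1-o(1)-3/8>0.$$

The first coordinates are increasing just before $t^*$, which is a contradiction.

Finally, neuron $w_j=(u,v)$ contributes $ca_j[\sigma(u)+\sigma(v)-\sigma(u+v)]$ to $f_t(x_1)+f_t(x_2)-4f_t(x_3)$. For $t\ge t_0$, this is zero if $a_j=1$ and non-positive if $a_j=-1$. Thus $r_1+r_2-4r_3\ge1$, which gives $|r|^2\ge1/18$. Monotonicity of the loss covers earlier times. ∎

The mean-field scaling is therefore the smallest uniform power scaling that succeeds on every data set. The second example shows that a smooth activation can defeat any scaling with a finite sum.

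**Proposition 13 (failure for summable scalings).** *Let $\sigma(u)=\frac12\cos u\tanh u$, let $S=\sum_jc_j<\infty$, and let $\delta>0$. There is a data set with one point that the network can fit exactly, but on which the loss stays bounded away from zero with probability at least $1-\delta$. The same holds for all sufficiently wide scalings (1) with $\gamma=0$ and $\sum_j\sqrt{\lambda_j}<\infty$.*

**Proof.** The activation is smooth in the sense of Definition 1, analytic and odd. Its supremum is $1/2$ and is not attained. The zeros of $\sigma'$ are isolated and unbounded in both directions.

Take $d=1$ and $x_1=1$. By uniqueness for $\dot w_j=c_ja_jr(t)\sigma'(w_j)$, neuron $j$ stays between two consecutive zeros of $\sigma'$. Let $\zeta_j<1/2$ be the maximum of $|\sigma|$ on that interval. Then

$$f_t(x_1)\le Z:=\sum_jc_j\zeta_j<S/2.$$

Choose $0<y<S/2$ with $\mathbb P(Z<y)>1-\delta$. On this event, $r(t)\ge y-Z>0$ at all times. However, there is $u$ with $\sigma(u)=y/S$, and the weights $w_j=a_ju$ have zero loss. For the scalings (1), both $S$ and $Z$ converge as $m\to\infty$ to their values for $c_j=\sqrt{\lambda_j}$, so one label works for all large $m$. ∎

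## 5 Scalings With a Divergent Sum

Proposition 13 leaves the scalings with $\sum_jc_j=\infty$. These admit quantitative guarantees for both kinds of activation. The borderline case $c_j\asymp1/j$ also admits a guarantee for infinite data.

### 5.1 Smooth Activations and Explicit Widths

**Definition 14 (kernel eigenvalue).** Let $G(w)$ be the matrix with rows $\sigma'(w\cdot x_i)x_i$. The *kernel eigenvalue* $\kappa$ is the least eigenvalue of $\mathbb E[G(w)G(w)^\top]$ for standard Gaussian $w$.

The condition $\kappa>0$ is the usual non-degeneracy condition, used also by Du et al. (2019) and Caron et al. (2025). The next proof applies their kernel stability argument to one block of neurons at a time. Individual blocks are allowed to lose stability, and each reduces the residual before it does so.

**Theorem 15 (explicit width).** *Assume $\kappa>0$ and $0<\delta<1$. Put*

$$b=\Big\lceil\frac{16n}\kappa\log\frac{4n}\delta\Big\rceil,\qquad Y^2=|y|^2+n(1+|\sigma(0)|)^2.$$

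*Put $\varrho=\kappa/(2n^2)$ for the ReLU and $\varrho=M^{-1}\sqrt{\kappa/(8n)}$ for a smooth activation. Suppose that some $q$ with $c_q>0$ satisfies*

$$S:=\sum_{j\le q}c_j\ \ge\ 4b+\frac{46\sqrt n\,Y}{\kappa\varrho\sqrt\delta}. \tag{6}$$

*Then, with probability at least $1-\delta$, every flow satisfies $|r(t)|\le e^{-c_q^2t}|r(0)|$ for all $t$.*

**Proof.** Block $k\ge0$ consists of the indices $kb+1,\dots,(k+1)b$. Call it *good* if

$$\sum_{j\in\text{block}}G(w_j)G(w_j)^\top\succeq\frac{b\kappa}8I$$

whenever each of its neurons is within $\varrho$ of its initial value, for any values of $\sigma'(0)$ allowed by Definition 2. Each block is good with probability at least $1-\delta/4$, for the following reasons. Note that $\|G\|^2\le n$.

- For a smooth activation, Theorem 20 gives the lower bound $b\kappa/2$ at initialisation, with the stated probability. Moving each neuron by at most $\varrho$ changes the concatenation of the matrices $G(w_j)$ by at most $M\varrho\sqrt{bn}=\sqrt{b\kappa/8}$ in norm. Its $n$th singular value remains at least $\sqrt{b\kappa/8}$.
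- For the ReLU, keep only the neurons with $|w_j(0)\cdot x_i|>\varrho|x_i|$ for all $i$. Their matrices do not change within distance $\varrho$. A neuron is discarded with probability at most $n\varrho$, which lowers the expected matrix by at most $n^2\varrho=\kappa/2$ in norm. Theorem 20 gives the lower bound $b\kappa/4$.

Put $u_k=c_{kb+1}$ if $kb+1\le q$, and $u_k=0$ otherwise. Give block $k$ the weight $\omega_k=u_{k+1}^2/u_k$, with $\omega_k=0$ if $u_{k+1}=0$. Since $\omega_k\ge2u_{k+1}-u_k$,

$$\sum_k\omega_k\ge\sum_ku_k-2u_0\ge\frac Sb-2\ge\frac S{2b}.$$

Let $\mathcal B$ be the set of good blocks of positive weight. By Markov's inequality, their total weight is at least $S/(4b)$ with probability at least $1-\delta/2$. Also $\mathbb E|r(0)|^2\le Y^2$, so $|r(0)|\le Y\sqrt{2/\delta}$ with probability at least $1-\delta/2$. Assume both events.

Let $\rho(t)=\int_0^t|r|$. By (2), the neurons of block $k\in\mathcal B$ are within $\varrho$ of their initial values while $\rho\le\rho_k:=\varrho/(\sqrt n\,u_k)$. Their multipliers are at least $u_{k+1}$. Therefore

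$$-\frac{d|r|}{dt}\ge\frac{b\kappa}8\,\dot\rho\sum_{k\in\mathcal B}u_{k+1}^2\,\mathbf 1\{\rho\le\rho_k\}. \tag{7}$$

If $\rho$ ever exceeded $\rho_k$ for all $k\in\mathcal B$, integration would give

$$|r(0)|\ge\frac{b\kappa\varrho}{8\sqrt n}\sum_{k\in\mathcal B}\omega_k\ge\frac{\kappa\varrho S}{32\sqrt n}>Y\sqrt{2/\delta}.$$

Hence some indicator in (7) equals one at every time. Since $b\kappa/8\ge1$ and $u_{k+1}\ge c_q$ for $k\in\mathcal B$, it follows that $-d|r|/dt\ge c_q^2|r|$. ∎

For $c_j\asymp j^{-p}$ with $1/2<p<1$, the sum in (6) grows as $q^{1-p}$. A width polynomial in $n$, $1/\kappa$, $1/\delta$ and $|y|$ then suffices, and the rate does not deteriorate at larger widths.

**Corollary 16 (exact threshold).** *A scaling of infinite width gives $L(t)\to0$ almost surely, for every smooth activation and every data set with $\kappa>0$, if and only if $\sum_jc_j=\infty$.*

**Proof.** If the sum diverges, then for each $\delta$ some $q$ satisfies (6). If it converges, Proposition 13 applies, and its data set has $\kappa=\mathbb E\sigma'(w)^2>0$. ∎

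### 5.2 Harmonic Scaling and the Population Risk

Infinite data remove both the finite set of patterns and the positive eigenvalue $\kappa$. A different argument is needed.

**Definition 17 (population flow).** Let $(x,y)$ have distribution $P$, with $|x|\le1$. Let $\ell(\cdot,y)\ge0$ be convex with a $1$-Lipschitz derivative. Write $\mathcal R(f)=\mathbb E_P\,\ell(f(x),y)$, and assume $\mathcal R(0)<\infty$. With the ReLU and $r_t=-\ell'(f_t(x),y)$, the flow is

$$\dot w_j=c_ja_j\,\mathbb E_P[r_t\,\sigma'(w_j\cdot x)\,x],\qquad\dot a_j=\chi\,c_j\,\mathbb E_P[r_t\,\sigma(w_j\cdot x)].$$

Here $\chi=0$ fixes the output layer and $\chi=1$ trains it. The conventions of Definition 2 apply to $\theta_j=(a_j,w_j)$, with measurable choices of $\sigma'(0)$.

The square and logistic losses are both allowed. Let $\mathcal R^*$ be the infimum of $\mathcal R$ over all finite ReLU networks. If one coordinate of $x$ is a non-zero constant, these networks are dense among square-integrable functions of $x$ (Leshno et al., 1993). The risk is continuous in $L^2(P)$, so truncation of predictors shows that $\mathcal R^*$ is then the Bayes risk.

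The proof combines convexity with homogeneity, as in the kernel-regime analysis of Ji and Telgarsky (2020). It also uses a quantitative form of the observation of Wojtowytsch and E (2020) that squared displacement under gradient flow grows sublinearly.

**Theorem 18 (population convergence).** *Let the scaling have width $m\le\infty$, with $1/(Aj)\le c_j\le A/j$ for $j\le m$ and some $A\ge1$. Let*

$$g(x)=\mathbb E_w[v(w)\sigma(w\cdot x)],\qquad|v|\le V,$$

*where $w$ is standard Gaussian. For every $\delta>0$ there is $C$, depending only on $A,d,V,\mathcal R(0)$ and $\delta$, with the following property. For each finite $\tau$ with $2\le\tau\le m$, with probability at least $1-\delta$, every flow satisfies*

$$\mathcal R(f_\tau)\le\mathcal R(g)+\frac C{\sqrt{\log\tau}}.$$

*Consequently $\mathcal R(f_t)\to\mathcal R^*$ in probability as $\min(t,m)\to\infty$, and almost surely if $m=\infty$.*

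**Proof.** Inner products and norms of functions are taken in $L^2(P)$. Put $h_j(t)=a_j(t)\sigma(w_j(t)\cdot x)$ and $\Delta_j(t)=\theta_j(t)-\theta_j(0)$. Homogeneity and the Lipschitz property of the ReLU give

$$\frac d{dt}\frac{|w_j|^2}2=c_j\langle r_t,h_j(t)\rangle,\qquad|h_j(t)-h_j(0)|\le|\theta_j(0)||\Delta_j|+|\Delta_j|^2. \tag{8}$$

The assumptions on the loss imply $\ell'^2\le2\ell$ and $\ell(u,y)\le2\ell(0,y)+u^2$. The risk is non-increasing, so

$$\|r_t\|\le B:=\sqrt{2\mathcal R(f_0)},\qquad\mathbb EB^2\le4\mathcal R(0)+2.$$

*Displacement.* Define

$$e(T)=\frac1{\sqrt T}\int_0^T\Big(\sum_j|\dot\theta_j|^2\Big)^{1/2}dt.$$

Then $\sum_j|\Delta_j(t)|^2\le Te(T)^2$ for $t\le T$. Let $\mu$ be the probability measure $2\,dT/(T\log\tau)$ on $[\sqrt\tau,\tau]$. Hardy's inequality (Theorem 21) and the energy identity (Proposition 22) give

$$\int e^2\,d\mu\le\frac{8\mathcal R(f_0)}{\log\tau}=\frac{4B^2}{\log\tau}. \tag{9}$$

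*Comparison on one time interval.* Fix $T\in[\sqrt\tau,\tau]$, write $e=e(T)$, and put $J=\lceil T\rceil\le m$. Let $v_j=v(w_j(0))a_j(0)$, and define

$$g_t^J=\frac1J\sum_{j\le J}v_jh_j(t),\qquad f_t^{>J}=\sum_{j>J}c_jh_j(t).$$

Two further quantities depend only on the initialisation:

$$Q_T^2=\frac1T\sum_{j\le J}|\theta_j(0)|^2+T\sum_{j>J}c_j^2|\theta_j(0)|^2,\qquad\xi_T=\|g-g_0^J\|+\|f_0^{>J}\|.$$

The function $g_0^J$ is an average of $J$ independent terms with mean $g$, and $\sum_{j>J}c_j^2\le A^2/J$. Hence

$$\mathbb EQ_T^2\le(d+1)(2+A^2),\qquad\mathbb E\xi_T\le(V+A)\tau^{-1/4}. \tag{10}$$

Decompose

$$g-f_t=\sum_{j\le J}\Big(\frac{v_j}J-c_j\Big)h_j(t)+\big(g-g_t^J-f_t^{>J}\big).$$

For $t\le T$, the inequality in (8) and Cauchy–Schwarz give

$$\|g_t^J-g_0^J\|\le V(Q_Te+e^2),\qquad\|f_t^{>J}-f_0^{>J}\|\le Q_Te+Ae^2.$$

The second term of the decomposition thus has norm at most $\xi_T+(V+A)(Q_Te+e^2)$.

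For the first term, $|v_j/(Jc_j)-1|\le VA+1$. The identity in (8) gives

$$\frac1T\int_0^T\Big\langle r_t,\sum_{j\le J}\Big(\frac{v_j}J-c_j\Big)h_j(t)\Big\rangle dt=\sum_{j\le J}\Big(\frac{v_j}{Jc_j}-1\Big)\frac{|w_j(T)|^2-|w_j(0)|^2}{2T}\le(VA+1)(Q_Te+e^2).$$

By monotonicity and convexity, $\mathcal R(f_\tau)-\mathcal R(g)\le\langle r_t,g-f_t\rangle$ for all $t\le T$. Averaging over $t$ yields

$$\mathcal R(f_\tau)-\mathcal R(g)\le B\xi_T+\big(VA+1+B(V+A)\big)(Q_Te+e^2). \tag{11}$$

*Averaging over intervals.* By (10) and Markov's inequality, with probability at least $1-\delta$, the quantities $B$, $\int Q_T^2\,d\mu$ and $\tau^{1/4}\int\xi_T\,d\mu$ are bounded by a constant of the permitted form. Integrate (11) against $\mu$ and apply Cauchy–Schwarz and (9). This proves the stated bound.

*The limit.* Concentrating $v$ on a small ball around $w_0$ approximates $\sigma(w_0\cdot x)$ uniformly on $|x|\le1$. By linearity, there is a sequence of admissible functions $g$ with $\mathcal R(g)\to\mathcal R^*$. Conversely, $f_t$ is an $L^2(P)$ limit of finite networks, so $\mathcal R(f_t)\ge\mathcal R^*$. Both convergence statements follow because the risk is non-increasing and $\delta$ is arbitrary. ∎

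**Remark 19.** The two bounds on $c_j$ have separate roles. The lower bound lets the first $T$ neurons detect any correlation between the residual and $g$ within time $T$. The upper bound keeps the output of the remaining neurons small during that time.

## 6 Conclusions

This study showed that asymmetrical node scaling needs no kernel component for global convergence. On finite data, ReLU networks converge for every positive profile, and the same proof applies to the mean-field scaling. For smooth activations, divergence of $\sum_jc_j$ is necessary and sufficient for a general guarantee. With the harmonic scaling, convergence extends to the population risk and to training both layers.

The results concern gradient flow on networks with one hidden layer. Theorem 10 assumes fixed output weights and is qualitative, and the bound in Theorem 18 decays only logarithmically. It remains open whether polynomial widths suffice in Theorem 10, and whether population convergence holds for power-law profiles other than the harmonic one.

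## Appendix A. Standard Inequalities

**Theorem 20 (matrix Chernoff bound; Tropp, 2012).** *Let $H_1,\dots,H_b$ be independent positive semidefinite $n\times n$ matrices with $\|H_j\|\le K$. Let $\nu$ be the least eigenvalue of $\sum_j\mathbb EH_j$. The least eigenvalue of $\sum_jH_j$ is at least $\nu/2$ with probability at least $1-ne^{-\nu/(8K)}$.*

**Theorem 21 (Hardy's inequality; Hardy et al., 1952).** *For $u\in L^2(0,\infty)$,*

$$\int_0^\infty\Big(\frac1T\int_0^Tu\Big)^2dT\le4\int_0^\infty u^2.$$

## Appendix B. Gradient Flow Properties

**Proposition 22 (existence and energy identity).** *In the settings of Definitions 2 and 17, almost surely the network is well defined and a flow exists for all $t\ge0$. Along every flow, the loss or risk has derivative $-\sum_j|\dot\theta_j|^2$ almost everywhere.*

**Proof.** Up to a rescaling of time, Definition 2 uses the empirical distribution, the square loss and $\chi=0$. The inequality in (8) also holds for a smooth activation when $\chi=0$. The two settings can therefore be treated together.

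*The network.* The partial sums of $f_0$ form an $L^2(P)$-valued martingale bounded in mean square, so they converge almost surely. Also $\sum_jc_j^2|\theta_j(0)|^2<\infty$ almost surely. If $\sum_j|\Delta_j|^2\le D^2$, then

$$\sum_{j>J}c_j|h_j(t)-h_j(0)|\le D\Big(\sum_{j>J}c_j^2|\theta_j(0)|^2\Big)^{1/2}+c_{J+1}D^2. \tag{12}$$

The right side tends to zero, so the series for $f_t-f_0$ converges uniformly in $x$.

*The energy identity.* For fixed $x$ and almost every $t$,

$$\dot h_j=\dot a_j\sigma(w_j\cdot x)+a_j\sigma'(w_j\cdot x)\,x\cdot\dot w_j .$$

This holds for any choice of $\sigma'(0)$, because $x\cdot\dot w_j=0$ at almost every time with $x\cdot w_j=0$. The series $\sum_jc_j|\dot h_j|$ is bounded by $\sum_jc_j|\theta_j||\dot\theta_j|$, which is locally integrable by Cauchy–Schwarz. The chain rule and Fubini's theorem give

$$\frac d{dt}\mathcal R(f_t)=-\sum_jc_j\langle r_t,\dot h_j\rangle=-\sum_j|\dot\theta_j|^2.$$

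The speed bound in (2) follows directly from Cauchy–Schwarz.

*Existence.* For the ReLU, let $\sigma_k(0)=0$ and $\sigma_k'(u)=\min(\max(ku,0),1)$. For a smooth activation, let $\sigma_k=\sigma$. Train only the first $k$ neurons of the model

$$f_0+\sum_{j\le k}c_j\big[a_j\sigma_k(w_j\cdot x)-a_j(0)\sigma_k(w_j(0)\cdot x)\big].$$

This is a locally Lipschitz differential equation. Its energy identity gives a global solution with $\sum_j\int_0^\infty|\dot\theta_j|^2\le\mathcal R(f_0)$.

By Arzelà–Ascoli and a diagonal argument, every $\theta_j$ converges locally uniformly along a subsequence, and the limit obeys the same energy bound. By (12), which also holds for $\sigma_k$, the outputs and residuals converge uniformly on bounded time intervals. Along a further subsequence, each $\sigma_k'(w_j\cdot x)$ converges weak-$*$ in $L^\infty(dt\otimes P)$. The limit equals $\sigma'(w_j\cdot x)$ wherever that derivative exists, and lies in $[0,1]$ elsewhere. Passing to the limit in the integrated equations gives a flow. ∎
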